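# A SECOND-MOMENT PROOF OF THE RESIDUAL EXPANSION FOR SMOOTH BACKFITTING IN ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

The penalized least squares bandwidth of Mammen and Park [*Ann. Statist.* **33** (2005) 1260–1294] rests on an expansion of the residual sum of squares of smooth backfitting, uniform over bandwidths of order $n^{-1/5}$. We give a short proof that covers Nadaraya–Watson and local linear fits together. It uses their conditions on the design and the regression function, and a regularity condition on the boundary kernel that the usual choice satisfies. The errors need only a bounded conditional variance, and the uniform remainder improves from $o_p(n^{-4/5})$ to $O_p(n^{-9/10})$. We prove the expansion with two corrections and show that both are necessary: the penalty term involves the marginal design densities, and Nadaraya–Watson fits need a wider boundary margin.

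**1. Introduction.** Smooth backfitting, due to Mammen, Linton and Nielsen [6], fits an additive regression function by minimizing a kernel-smoothed sum of squares. The observations are i.i.d. pairs $(X^i,Y^i)$, $i=1,\dots,n$, with $X^i\in[0,1]^d$ and

$$Y^i=m(X^i)+\varepsilon^i,\qquad m(x)=m_1(x_1)+\cdots+m_d(x_d).\tag{1.1}$$

The intercept is absorbed in $m_1$. Mammen and Park [8] proposed choosing the $d$ bandwidths by penalizing the residual sum of squares. Their main result, Theorem 2.1 with its local linear version (3.7), expands the difference between this sum and the average squared error.

The proof in [8] writes the estimate as a series in the backfitting operator and expands it uniformly to order $o_p(n^{-1/2})$. It uses truncation of the errors, exponential inequalities for sums and $U$-statistics, and grids of bandwidths. Contraction properties and bias expansions are imported from [6], and the local linear case is only outlined. We know of no other proof. The later simplifications of Mammen and Park [9] and of Hiabu, Mammen and Meyer [3] concern the estimate itself along a given bandwidth sequence.

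Our proof needs no higher-order expansion of the estimate. It has three ingredients.

1. We center the normal equations at the local fit of each $m_j$ under Lebesgue measure. An exact orthogonality relation then bounds the bias term of these equations, for both smoothers and up to the boundary.
2. We substitute the normal equations once. The interaction between the components becomes one inner product, with factors of orders $n^{-1/2}$ and $n^{-2/5}$, and the Cauchy–Schwarz inequality disposes of it.
3. What remains are explicit linear and quadratic forms in the errors. Their suprema over the bandwidths are bounded by second moments, through the elementary Sobolev inequality $\sup|Z|\le C\int(|Z|+|Z'|)$.

Several tools come from earlier work. The Hilbert space view is that of [6], [7] and [3], and the normal equations are treated as an integral equation of the second kind in [10]. A first-order form of our centering appears in the bias calculations of [6]. Bounding additive components by their sum, when the density is bounded below, goes back to Stone [12]. Nadaraya [11] controlled kernel averages through the empirical distribution function. The use of Sobolev inequalities for suprema of random fields is classical. The only result we import, beyond textbook facts, is the $n^{-1/2}$ rate of the empirical distribution function [4].

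Section 2 states the expansion and explains the two corrections to its printed form. Section 3 gives the consequences for the penalized least squares bandwidth; the plug-in rules of [8] are not treated. Section 4 contains the assumptions and the proofs.

**2. Smooth backfitting with Nadaraya–Watson and local linear fits.** Let $q=0$ for Nadaraya–Watson smoothing and $q=1$ for local linear smoothing. If $q=0$, put $z_j(u,x)=e=1$. If $q=1$, put $z_j(u,x)=(1,(x-u)/h_j)^\top$ and $e=(1,0)^\top$. The fit is $\widehat m(x)=\sum_je^\top\widehat f_j(x_j)$, where the continuous functions $\widehat f_j:[0,1]\to\mathbf R^{q+1}$ minimize

$$SS(f)=n^{-1}\sum_{i=1}^n\int_{[0,1]^d}\Big\{Y^i-\sum_{j=1}^dz_j(u_j,X_j^i)^\top f_j(u_j)\Big\}^2\prod_{j=1}^dK_{h_j}(u_j,X_j^i)\,du.\tag{2.1}$$

The norming constraints in [8] only move constants between components, so this is the same fit. The standard boundary kernel is

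$$K_h(u,v)=K\{(v-u)/h\}\Big/\int_0^1K\{(v-s)/h\}\,ds.\tag{2.2}$$

Fix $0<C_H<C_H'$ and write

$$a=n^{-1/5},\qquad H=[C_Ha,\,C_H'a]^d,\qquad J=[2C_H'a,\,1-2C_H'a].$$

Let $w\ge0$ be a bounded measurable weight function. Put $w_i=w(X^i)$ if $q=1$, and $w_i=w(X^i)\mathbf 1(X^i\in J^d)$ if $q=0$. Define

$$RSS(h)=n^{-1}\sum_{i}w_i\{Y^i-\widehat m(X^i)\}^2,\qquad ASE(h)=n^{-1}\sum_{i}w_i\{\widehat m(X^i)-m(X^i)\}^2.$$

We write $(X,\varepsilon)$ for a generic observation, and $p$, $p_j$, $p_{jk}$ for the densities of $X$, $X_j$, $(X_j,X_k)$. Let

$$s_j=n^{-1}\sum_{i}w(X^i)(\varepsilon^i)^2/p_j(X_j^i).$$

THEOREM 2.1. *Assume* (A1)–(A5) *of Section* 4.1, *and let $q\in\{0,1\}$. With probability tending to one, $\widehat m$ exists and is unique for all $h\in H$. Uniformly for $h\in H$,*

$$RSS(h)-n^{-1}\sum_{i=1}^nw_i(\varepsilon^i)^2+2K(0)\sum_{j=1}^d\frac{s_j}{nh_j}-ASE(h)=O_p(n^{-9/10}).\tag{2.3}$$

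In [8] the errors have more than four moments, and the rate $n^{-9/10}$ is stated only for fixed bandwidth sequences. Formula (2.3) also differs from (2.10) and (3.7) of [8] in two places where the printed statements fail.

*The marginal densities.* In [8], each $s_j$ is replaced by $n^{-1}\sum_iw(X^i)(\varepsilon^i)^2$, because the denominator of the marginal smoother is lost in the proof of (6.28) there. Let $K(0)\ne0$. By (2.3) and the law of large numbers, this replacement leaves a uniform remainder $o_p(n^{-4/5})$ if and only if

$$E\{w(X)\varepsilon^2/p_j(X_j)\}=E\{w(X)\varepsilon^2\},\qquad j=1,\dots,d.\tag{2.4}$$

Condition (2.4) holds if the marginals are uniform, or if $w(x)E(\varepsilon^2\mid X=x)$ is constant. It fails for $d=1$, $w=1$ and $p(u)=E(\varepsilon^2\mid X=u)=u+1/2$, where the two sides are $1$ and $13/12$. For a single smoother, a related effect of the design on penalized selectors was noted by Härdle and Marron [2].

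*The boundary margin.* For $q=0$, the margin removed in [8] has width $C_H'a$, half of ours. The proof of Theorem 2.1 shows that (2.3) holds with that margin too, provided $2D$ is added to its left-hand side, where

$$D=n^{-1}\sum_iw_i\varepsilon^i\sum_j(f_j^*-m_j)(X_j^i),\qquad f_j^*(u)=\frac{\int_0^1K_{h_j}(u,x)m_j(x)\,dx}{\int_0^1K_{h_j}(u,x)\,dx}.\tag{2.5}$$

This term need not be negligible. Take $d=1$, $w=1$, $m(x)=x$, a uniform design, independent standard normal errors and $h=C_H'a$. Use (2.2) with $K>0$ on $(-1,1)$, and put $\kappa(y)=\int_{-\infty}^yK$. For $1\le s<2$ we have $f_1^*(hs)-hs=h\psi(s)$, where

$$\psi(s)=\frac{\int_{s-1}^1(y-s)K(y-s)\{\kappa(y)^{-1}-1\}\,dy}{\int_{s-1}^{s+1}K(y-s)\kappa(y)^{-1}\,dy}<0.$$

Given the design, $D$ is centered normal with variance at least $\{1+o_p(1)\}n^{-1}h^3\int_1^2\psi^2$, which has exact order $n^{-8/5}$. Hence $D$ is not $o_p(n^{-4/5})$, and (2.10) of [8] fails although (2.4) holds. Later work on smooth backfitting also uses margins of two bandwidths; see, for example, [5].

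**3. The penalized least squares bandwidth.** We first expand $ASE$. Put $\mu_2=\int s^2K(s)\,ds$, $\bar w_j(u)=E\{w(X)\mid X_j=u\}$ and

$$v_j=\int K^2(s)\,ds\int_0^1\bar w_j(u)E(\varepsilon^2\mid X_j=u)\,du,\qquad \beta(h,x)=\sum_j\{\tfrac12\mu_2h_j^2m_j''(x_j)+\theta_j(x_j)\}.$$

For $q=1$, the $\theta_j$ are zero. For $q=0$, their sum is the additive function determined by $\int\sum_k\theta_k(x_k)p(x)\,dx_{-j}=b_j^0(x_j)$ for all $j$. Here $dx_{-j}$ omits the $j$th coordinate, and

$$b_j^0(u)=\mu_2h_j^2m_j'(u)p_j'(u)+\mu_2\sum_{k\ne j}h_k^2\int_0^1m_k'(v)\frac{\partial p_{jk}}{\partial v}(u,v)\,dv.$$

If $p$ is continuously differentiable, this sum is the $L_2(p)$ projection of $\mu_2\sum_kh_k^2m_k'\,\partial\log p/\partial x_k$ onto the additive functions. Thus $\beta$ is the bias function of [8].

THEOREM 3.1. *Under* (A1)–(A5), *uniformly for $h\in H$,*

$$ASE(h)=\sum_{j=1}^d\frac{v_j}{nh_j}+\int\beta(h,x)^2w(x)p(x)\,dx+o_p(n^{-4/5}).\tag{3.1}$$

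This replaces (2.11a) and (3.8) of [8]. The variance constant given there agrees with $v_j$ when $w$ and the conditional variance are constant, but not in general. For fixed bandwidth sequences, [8] also asserts a remainder $O_p(n^{-9/10})$ in this expansion. We do not claim that, since (A4) gives no modulus of continuity for $m_j''$.

Let $\widehat p_j(u)=n^{-1}\sum_iK_{h_j}(u,X_j^i)$ and define

$$PLS(h)=RSS(h)\Big\{1+\sum_j\frac{2K(0)}{nh_j}\Big\},$$

$$PLS^*(h)=n^{-1}\sum_iw_i\{Y^i-\widehat m(X^i)\}^2\Big\{1+\sum_j\frac{2K(0)}{nh_j\widehat p_j(X_j^i)}\Big\}.$$

The first criterion is that of [8]. The second penalizes each residual separately, as is done for a single smoother in [1].

COROLLARY 3.2. *Assume* (A1)–(A5). *Uniformly for $h\in H$,*

$$PLS^*(h)-ASE(h)=n^{-1}\sum_iw_i(\varepsilon^i)^2+O_p(n^{-9/10}).$$

*Under* (2.4), *the same holds for $PLS$ with remainder $o_p(n^{-4/5})$, and with remainder $O_p(n^{-9/10})$ if also $E\varepsilon^4<\infty$. If all $v_j>0$, minimizers over $H$ satisfy $\widehat h_{PLS^*}-\widehat h_{ASE}=o_p(n^{-1/5})$ and, under* (2.4), *$\widehat h_{PLS}-\widehat h_{ASE}=o_p(n^{-1/5})$.*

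**4. Assumptions, auxiliary results and proofs.**

4.1. *Assumptions.* Put

$$\phi_j(u,x)=K_{h_j}(u,x)z_j(u,x),\qquad N_j(u)=\int_0^1\phi_j(u,x)z_j(u,x)^\top dx.$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

(A1) The function $K$ is symmetric, Lipschitz and zero outside $[-1,1]$. The kernel $K_h(u,v)$, which may depend on $j$, satisfies $\int_0^1K_h(u,v)\,du=1$. It vanishes for $|u-v|\ge h$ and equals $h^{-1}K\{(v-u)/h\}$ for $h\le v\le1-h$.

(A2) The pairs $(X^i,\varepsilon^i)$ are i.i.d., and $c\le p\le C$ on $[0,1]^d$.

(A3) $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le C$.

(A4) The $m_j$ are twice continuously differentiable. The $p_j$ and $p_{jk}$, $j\ne k$, are continuously differentiable.

(A5) For small $h$, $|K_h(u,v)|\le C/h$, and $K_h(u,v)$ is locally Lipschitz in $(u,v,h)$ with partial derivatives bounded by $C/h^2$. The eigenvalues of $N_j(u)$ are at least $c$.

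Conditions (A1)–(A4) are those of [8], with (A3) weakened. Condition (A5) is not listed there. Some such condition is needed, since otherwise $\widehat p_j$ may vanish near an end point, and the bounds (6.2c) and (6.18)–(6.21) of [8] presuppose a regular boundary kernel.

The kernel (2.2) with $K\ge0$ satisfies (A5). Indeed, its denominator lies between $h/2$ and $h$ and has bounded derivatives. Moreover, $N_j(u)$ dominates the moment matrix of $K$ on $[0,1]$ or on $[-1,0]$.

4.2. *Auxiliary results.* We take $n$ large and use $n^{-1}=a^5$ freely. All bounds are uniform in the indices and arguments. Let $F$ and $F_n$ be the distribution function of $X$ and its empirical version. By Kiefer [4], $\sup|F_n-F|=O_p(n^{-1/2})$ for i.i.d. vectors in $\mathbf R^d$. Hence the event

$$\Omega=\{\sup|F_n-F|\le a^{9/4}\},$$

which depends only on the design, has probability tending to one.

Write $h=at$ with $t\in T=[C_H,C_H']^d$. For $\alpha\in\{0,1\}^d$, let $\partial^\alpha$ differentiate once in each $t_j$ with $\alpha_j=1$. For a function $Z$ of $t$, we write

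$$Z\preceq\rho\quad\text{if }|\partial^\alpha Z|\le C\rho,\qquad\qquad Z=O_2(\rho)\quad\text{if }E\mathbf 1_\Omega|\partial^\alpha Z|^2\le C\rho^2,$$

in each case for all $\alpha$, including $\alpha=0$, and almost all $t$.

We use this notation only for sums or integrals of products of Lipschitz functions of single coordinates $t_j$. The derivatives therefore exist almost everywhere and commute with the integrals. By the product rule, a factor $\preceq\rho'$ multiplies either kind of bound by $\rho'$. If a matrix $\preceq1$ depends on one $t_j$ and has a bounded inverse, the inverse is also $\preceq1$. In particular, (A5) gives

$$\phi_j(u,x)\preceq\chi(u,x):=a^{-1}\mathbf 1(|x-u|\le C_H'a),\qquad N_j(u)^{-1}\preceq1.$$

For $u\in J$, $K_{h_j}(u,\cdot)$ is the ordinary convolution kernel. There $N_j(u)=N$, where $N=1$ if $q=0$ and $N=\operatorname{diag}(1,\mu_2)$ if $q=1$.

LEMMA 4.1. *Let $c_i$ and $c_{il}$ depend only on $t$ and the design.*

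(a) *If $Z=O_2(\rho)$, then $E\mathbf 1_\Omega\sup_t|Z|^2\le C\rho^2$.*

(b) *If $c_i=O_2(\rho)$, then $n^{-1}\sum_ic_i\varepsilon^i=O_2(a^{5/2}\rho)$.*

(c) *If, on $\Omega$, $c_{il}\preceq\gamma_{il}$ with $\max\gamma_{il}\le Ca^9$ and $\sum_{i,l}\gamma_{il}\le C$, then $\sum_{i\ne l}c_{il}\varepsilon^i\varepsilon^l=O_2(a^{9/2})$.*

We center the problem at the deterministic functions

$$f_j^*(u)=N_j(u)^{-1}\int_0^1\phi_j(u,x)m_j(x)\,dx.$$

The residuals $r_j(u,x)=m_j(x)-z_j(u,x)^\top f_j^*(u)$ satisfy

$$\int_0^1\phi_j(u,x)r_j(u,x)\,dx=0\qquad\text{for all }u\in[0,1].\tag{4.1}$$

Define, with $k\ne j$ in the second formula,

$$\begin{aligned}
M_j(u)&=n^{-1}\sum_i\phi_j(u,X_j^i)z_j(u,X_j^i)^\top,\\
S_{jk}(u,v)&=n^{-1}\sum_i\phi_j(u,X_j^i)\phi_k(v,X_k^i)^\top,\\
\xi_j(u)&=n^{-1}\sum_i\phi_j(u,X_j^i)\varepsilon^i,\\
b_j(u)&=n^{-1}\sum_i\phi_j(u,X_j^i)\Big\{r_j(u,X_j^i)+\sum_{k\ne j}\int_0^1K_{h_k}(v,X_k^i)r_k(v,X_k^i)\,dv\Big\}.
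\end{aligned}$$

Set $S_{11}=0$ and $S_{jj}=ee^\top$ for $j\ge2$. We work with tuples $\delta=(\delta_1,\dots,\delta_d)$ in $L_2([0,1];\mathbf R^{q+1})^d$, with the Lebesgue inner product and norm. Let

$$(M\delta)_j=M_j\delta_j,\qquad(S\delta)_j(u)=\sum_k\int_0^1S_{jk}(u,v)\delta_k(v)\,dv,\qquad A=M+S.$$

The operator $A$ is symmetric. Expanding the square in (2.1) and using $\int K_h(u,v)\,du=1$ gives

$$SS(f^*+\delta)+\sum_{j\ge2}\Big(\int e^\top\delta_j\Big)^2=SS(f^*)-2\langle\xi+b,\delta\rangle+\langle\delta,A\delta\rangle.\tag{4.2}$$

Moving constants between components changes neither $SS$ nor the fit, and exactly one such move makes the added sum vanish. So it suffices to minimize (4.2).

LEMMA 4.2. *On $\Omega$ the following hold for all $h\in H$, with $j\ne k$ in* (a) *and* (b).

(a) *$n^{-1}\sum_i\chi(u,X_j^i)\le C$ and $n^{-1}\sum_i\chi(u,X_j^i)\chi(v,X_k^i)\le C$.*

(b) *$M_j=p_jN_j+O(a)$ on $[0,1]$, and $S_{jk}=p_{jk}ee^\top+O(a^{1/4})$ on $J^2$.*

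(c) *$M_j(u)^{-1}\preceq1$ and $S_{jk}(u,v)\preceq1$.*

(d) *$\langle\delta,A\delta\rangle\ge c\|\delta\|^2$ for all $\delta$.*

LEMMA 4.3. *Let $\bar b_j(u)=Eb_j(u)$.*

(a) *If $|x-u|\le C_H'a$, then $r_j(u,x)\preceq a^{q+1}$. For $u\in J$, $r_j(u,u)\preceq a^2$ and $-r_j(u,u)=\frac12\mu_2h_j^2m_j''(u)+o(a^2)$.*

(b) *$\bar b_j(u)\preceq a^{q+2}$ for all $u\in[0,1]$.*

(c) *$(b_j-\bar b_j)(u)=O_2(a^3)$, both for fixed $u$ and for $u=X_j^i$.*

4.3. *Proofs.*

PROOF OF LEMMA 4.1. Apply $\sup|Z|\le C\int(|Z|+|Z'|)$ in each coordinate in turn, and then the Cauchy–Schwarz inequality. This gives

$$\sup_T|Z|^2\le C\sum_\alpha\int_T|\partial^\alpha Z|^2\,dt,$$

which proves (a). Given the design, the errors are independent and centered. The conditional second moments of the sums in (b) and (c) are therefore at most $Cn^{-2}\sum|c_i|^2$ and $C\sum c_{il}^2$. The same holds after applying $\partial^\alpha$, which acts only on the coefficients. Finally, $\sum\gamma_{il}^2\le Ca^9$. □

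PROOF OF LEMMA 4.2. On $\Omega$, the empirical and true probabilities of any rectangle differ by at most $Ca^{9/4}$. This gives (a).

For a Lipschitz function $g$ on $[0,1]$ we have $g(x)=g(1)-\int_0^1g'(s)\mathbf 1(x\le s)\,ds$. Hence, with $\nu(g)=|g(1)|+\int|g'|$,

$$\Big|\int g_1(x_j)g_2(x_k)\,d(F_n-F)(x)\Big|\le a^{9/4}\nu(g_1)\nu(g_2).$$

As functions of $x$, the entries of $\phi_j$ and $\phi_jz_j^\top$ have $\nu\le C/a$. Thus $M_j-EM_j=O(a^{5/4})$ and $S_{jk}-ES_{jk}=O(a^{1/4})$. Claim (b) follows because $p_j$ and $p_{jk}$ are Lipschitz and $\int\phi_j(u,x)\,dx=e$ for $u\in J$.

By (a), $M_j\preceq1$ and $S_{jk}\preceq1$. By (b) and (A5), the eigenvalues of $M_j(u)$ are at least $c$. This gives (c).

For (d), let $A^0$ be defined like $A$, with $M_j$ replaced by $p_jN$ and $S_{jk}$ by $p_{jk}ee^\top$ for $j\ne k$. Put $\eta_j=e^\top\delta_j$ and $\bar\eta_j=\int\eta_j$. The first coordinates of the $\delta_j$ contribute to $\langle\delta,A^0\delta\rangle$ the amount

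$$\int\Big\{\sum_j\eta_j(x_j)\Big\}^2p(x)\,dx+\sum_{j\ge2}\bar\eta_j^2\ \ge\ c\Big\{\Big(\sum_j\bar\eta_j\Big)^2+\sum_j\|\eta_j-\bar\eta_j\|^2\Big\}+\sum_{j\ge2}\bar\eta_j^2,$$

which is at least $c\sum_j\|\eta_j\|^2$. If $q=1$, the second coordinates add $\mu_2\sum_j\int\delta_{j,2}^2\,p_j$, and $\mu_2>0$ by (A5). So $\langle\delta,A^0\delta\rangle\ge c\|\delta\|^2$.

Now split $\delta=\delta'+\delta''$ with $\delta'=\delta\mathbf 1_J$. The kernel of $S$ is bounded and $\int|\delta''|\le Ca^{1/2}\|\delta\|$. Together with (b), this yields

$$\langle\delta,A\delta\rangle=\langle\delta',A^0\delta'\rangle+\langle\delta'',M\delta''\rangle+O(a^{1/4})\|\delta\|^2\ge c\|\delta\|^2.\qquad\square$$

PROOF OF LEMMA 4.3. The residual $r_j(u,x)$ does not change if a polynomial of degree $q$ is subtracted from $m_j$. Subtract the Taylor polynomial at $u$. What is left is free of $t$ and is $O(a^{q+1})$ within distance $C_H'a$ of $u$. This proves the first claim of (a). The others follow from

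$$-r_j(u,u)=\int K(s)\{m_j(u+h_js)-m_j(u)-h_jsm_j'(u)\}\,ds,\qquad u\in J.$$

By (4.1), we may subtract $p_j(u)$ and $p_{jk}(x,v)$ from the densities in the expectation of $b_j(u)$:

$$\begin{aligned}
\bar b_j(u)={}&\int\phi_j(u,x)r_j(u,x)\{p_j(x)-p_j(u)\}\,dx\\
&+\sum_{k\ne j}\iiint\phi_j(u,x)K_{h_k}(v,y)r_k(v,y)\{p_{jk}(x,y)-p_{jk}(x,v)\}\,dy\,dv\,dx.
\end{aligned}\tag{4.3}$$

The differences in braces are free of $t$ and are $O(a)$ on the supports of the kernels. So (b) follows from (a).

Finally, $b_j(u)$ is an average of i.i.d. terms $\preceq a\chi(u,X_j^i)$, and $E\chi(u,X_j)^2\le C/a$. The variance of $\partial^\alpha b_j(u)$ is therefore at most $Ca/n=Ca^6$. For $u=X_j^i$, condition on $X^i$ and apply this to the other $n-1$ terms. The centered $i$th term contributes $\preceq n^{-1}$. □

PROOF OF THEOREM 2.1. We work on $\Omega$. By Lemma 4.2(d), the criterion (4.2) has the unique minimizer $\delta=A^{-1}(\xi+b)$. It satisfies

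$$\delta=M^{-1}(\xi+b-S\delta).\tag{4.4}$$

The right-hand side is continuous, so $\widehat m$ exists and is unique, and (4.4) holds at every point.

Since $\phi_j(u,X_j^i)=O_2(a^{-1/2})$, Lemma 4.1(b) gives $\xi_j(u)=O_2(a^2)$. Lemma 4.3 gives $b_j(u)=O_2(a^2)$. Applying Lemma 4.1(a) and integrating over $u$, we get

$$\sup_t\|\delta\|\le C\sup_t\|\xi+b\|=O_p(a^2).\tag{4.5}$$

Put $\ell_{ij}=M_j(X_j^i)^{-1}e\preceq1$ and

$$L_{il}=n^{-1}\sum_j\ell_{ij}^\top\phi_j(X_j^i,X_j^l)\ \preceq\ \Lambda_{il}:=n^{-1}\sum_j\chi(X_j^i,X_j^l).$$

The symmetric matrix $\Lambda$ has entries at most $Ca^4$. Its row sums are at most $C$ by Lemma 4.2(a).

Expanding the square in $RSS$ gives

$$RSS(h)-ASE(h)=n^{-1}\sum_iw_i(\varepsilon^i)^2-2n^{-1}\sum_iw_i\varepsilon^i(\widehat m-m)(X^i).\tag{4.6}$$

Here $(\widehat m-m)(x)=\sum_j\{e^\top\delta_j(x_j)-r_j(x_j,x_j)\}$. Substituting (4.4), we obtain

$$n^{-1}\sum_iw_i\varepsilon^i(\widehat m-m)(X^i)=Q_1+Q_2+B+D-\langle V,\delta\rangle,$$

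where

$$\begin{aligned}
Q_1&=n^{-1}\sum_iw_iL_{ii}(\varepsilon^i)^2,&Q_2&=n^{-1}\sum_{i\ne l}w_iL_{il}\varepsilon^i\varepsilon^l,\\
B&=n^{-1}\sum_{i,j}w_i\varepsilon^i\ell_{ij}^\top b_j(X_j^i),&D&=-n^{-1}\sum_{i,j}w_i\varepsilon^ir_j(X_j^i,X_j^i),
\end{aligned}$$

$$V_k(v)=n^{-1}\sum_{i,j}w_i\varepsilon^iS_{jk}(X_j^i,v)^\top\ell_{ij}.$$

Lemma 4.1(c), with $\gamma=\Lambda/n$, gives $Q_2=O_2(a^{9/2})$. By Lemma 4.3, $b_j(X_j^i)=O_2(a^2)$ and $w_ir_j(X_j^i,X_j^i)\preceq a^2$. So $B$ and $D$ are $O_2(a^{9/2})$ by Lemma 4.1(b). By Lemma 4.1(a), all three terms are uniformly $O_p(a^{9/2})$.

Lemmas 4.2(c) and 4.1(b) give $V_k(v)=O_2(a^{5/2})$, and hence $\sup_t\|V\|=O_p(a^{5/2})$. By (4.5),

$$\sup_t|\langle V,\delta\rangle|=O_p(a^{9/2}).$$

It remains to evaluate $Q_1$. For $X^i\in J^d$, Lemma 4.2(b) gives

$$L_{ii}=\sum_j\frac{K(0)}{nh_jp_j(X_j^i)}+O(a^5).$$

For the other $i$, both $L_{ii}$ and this sum are $O(a^4)$, and $n^{-1}\sum_i\mathbf 1(X^i\notin J^d)(\varepsilon^i)^2=O_p(a)$. Therefore $Q_1=K(0)\sum_js_j/(nh_j)+O_p(a^5)$ uniformly. Inserting these results in (4.6) proves (2.3).

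The trimming for $q=0$ was used only to bound $D$. This proves the assertion made at (2.5) as well. □

PROOF OF THEOREM 3.1. We again work on $\Omega$.

*Step* 1: *the bias.* Let $q=0$. For $v\in J$, $|y-v|\le h_k$ and $|x-u|\le h_j$, Lemma 4.3(a) and (A4) give

$$r_k(v,y)=m_k'(v)(y-v)+O(a^2),\qquad p_{jk}(x,y)-p_{jk}(x,v)=\frac{\partial p_{jk}}{\partial v}(u,v)(y-v)+o(a).$$

Likewise $p_j(x)-p_j(u)=p_j'(u)(x-u)+o(a)$. The points $v\notin J$ contribute $O(a^3)$ to (4.3). Hence $\bar b_j=b_j^0+o(a^2)$ on $J$.

Put $\theta=(A^0)^{-1}b^0$. Integrating the $j$th equation of $A^0\theta=b^0$ gives

$$E\sum_k\theta_k(X_k)+\mathbf 1(j\ge2)\int\theta_j=\mu_2\sum_kh_k^2\int m_k'p_k'.$$

Comparison with $j=1$ shows that $\int\theta_j=0$ for $j\ge2$. So $\theta$ solves the equations of Section 3. They determine $\sum_j\theta_j$, because the difference of two solutions is orthogonal to itself in $L_2(p)$.

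The tuple $\theta$ is linear in $(h_1^2,\dots,h_d^2)$, and $|\theta_j(u)|\le C\{|b_j^0(u)|+\|\theta\|\}\le Ca^2$. By Lemma 4.2(b) and (c),

$$\bar b-A\theta=O(a^2)\ \text{ on }[0,1],\qquad\bar b-A\theta=o(a^2)\ \text{ on }J.\tag{4.7}$$

For $q=1$, (4.7) holds with $\theta=0$ by Lemma 4.3(b).

*Step* 2: *a first-order expansion.* Let $\zeta=\delta-M^{-1}\xi-\theta$. Then

$$A\zeta=g:=(b-\bar b)-SM^{-1}\xi+(\bar b-A\theta).$$

At a fixed point or at a design point, the first term is $O_2(a^3)$. The second is $O_2(a^{5/2})$ by Lemma 4.1(b), since $\int S_{jk}(u,v)M_k(v)^{-1}\phi_k(v,X_k^l)\,dv\preceq1$. By Lemma 4.1(a) and (4.7), both $\|g\|^2$ and $n^{-1}\sum_i|g_j(X_j^i)|^2$ are uniformly $o_p(a^4)$.

From $\zeta=M^{-1}(g-S\zeta)$ and $\|\zeta\|\le C\|g\|$ we get $|\zeta_j(u)|\le C\{|g_j(u)|+\|g\|\}$. With Lemma 4.3(a), this shows that, uniformly in $t$,

$$(\widehat m-m)(X^i)=\sum_lL_{il}\varepsilon^l+\beta(h,X^i)+R_i,\qquad n^{-1}\sum_iw_iR_i^2=o_p(a^4).\tag{4.8}$$

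*Step* 3: *squaring.* Since $a^{-2}\beta(at,x)$ is a polynomial in $t$ with bounded coefficients, the law of large numbers gives

$$n^{-1}\sum_iw_i\beta(h,X^i)^2=\int\beta^2wp+o_p(a^4)$$

uniformly. The mixed term is $O_2(a^{9/2})$ by Lemma 4.1(b), because $\sum_iw_i\beta(h,X^i)L_{il}\preceq a^2$.

The quadratic term is $\sum_{l,l'}G_{ll'}\varepsilon^l\varepsilon^{l'}$, where

$$G_{ll'}=n^{-1}\sum_iw_iL_{il}L_{il'}\preceq n^{-1}(\Lambda^2)_{ll'}\le Ca^9.$$

The entries of $\Lambda^2/n$ have a bounded sum. So the off-diagonal part is $O_2(a^{9/2})$ by Lemma 4.1(c).

The diagonal part is $a^4n^{-1}\sum_l\Gamma_l(\varepsilon^l)^2$, where

$$\Gamma_l=an^{-1}\sum_iw_i\Big\{\sum_j\ell_{ij}^\top\phi_j(X_j^i,X_j^l)\Big\}^2\preceq1.$$

Thus $n^{-1}\sum_l\Gamma_l(\varepsilon^l)^2$ has Lipschitz constant $O_p(1)$ in $t$, and it suffices to find its limit for fixed $t$.

Except with probability $O(a)$, the point $X^l$ is at distance at least $3C_H'a$ from the boundary. In that case Lemma 4.2(b), with Lemma 4.2(a) for the products of different coordinates, gives

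$$\Gamma_l=\sum_jan^{-1}\sum_iw_i\frac{K_{h_j}(X_j^i,X_j^l)^2}{p_j(X_j^i)^2}+O(a).$$

Given $X^l$, the $j$th average has variance $O(a^4)$ and mean

$$t_j^{-1}\int K^2(s)\,(\bar w_j/p_j)(X_j^l-h_js)\,ds+O(a).$$

Translation is continuous in $L_1$, so

$$E\mathbf 1_\Omega\Big|\Gamma_l-\sum_jt_j^{-1}(\bar w_j/p_j)(X_j^l)\int K^2\Big|\to0.$$

By (A3) and the law of large numbers, $n^{-1}\sum_l\Gamma_l(\varepsilon^l)^2\to\sum_jv_j/t_j$ in probability. Finally, the $R_i$ in (4.8) contribute $o_p(a^4)$ by the Cauchy–Schwarz inequality. □

PROOF OF COROLLARY 3.2. Put $\widehat\varepsilon^i=Y^i-\widehat m(X^i)$. Theorem 3.1 and the Cauchy–Schwarz inequality give

$$n^{-1}\sum_iw_i|(\widehat\varepsilon^i)^2-(\varepsilon^i)^2|=O_p(a^2)$$

uniformly. By Lemma 4.2(b), $\widehat p_j=e^\top M_je$ is at least $c$ on $[0,1]$ and equals $p_j+O(a)$ on $J$. Therefore

$$n^{-1}\sum_i\frac{w_i(\widehat\varepsilon^i)^2}{\widehat p_j(X_j^i)}=s_j+O_p(a),\qquad RSS(h)=n^{-1}\sum_iw(X^i)(\varepsilon^i)^2+O_p(a).$$

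Under (2.4), the last average is $s_j+o_p(1)$, and it is $s_j+O_p(n^{-1/2})$ if $E\varepsilon^4<\infty$. The expansions now follow from (2.3).

After subtraction of a term free of $h$ and division by $a^4$, each criterion converges in probability, uniformly on $T$, to the same function of $t$, given by (3.1). In the variables $y_j=t_j^2$, this function is $\sum_jv_jy_j^{-1/2}$ plus a nonnegative quadratic form. If all $v_j>0$, it is strictly convex and has a unique minimizer. The minimizers of the criteria, divided by $a$, all converge to that point in probability. □
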